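# A short convergence proof for the proximal bundle algorithm with locally Lipschitz objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**
We give a short proof of the convergence theorem of Hoseini Monjezi and Nobakhtian for the redistributed proximal bundle algorithm with a locally Lipschitz objective. As in their theorem, all cutting planes are kept, and the convexification and proximal parameters are bounded above. When the trial points are bounded, one compactness argument covers serious and null steps together and shows that every accumulation point of the serious iterates is Clarke stationary. No dual problem, aggregate subgradient or upper envelope model is needed. An additional argument removes the bound on the trial points when there are infinitely many serious steps and the initial level set is bounded.

**Keywords** Proximal bundle method · Nonconvex optimization · Clarke stationarity · Global convergence

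## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is only required to be locally Lipschitz.

Bundle methods for (1) originate in the work of Lemaréchal [10], and early nonconvex versions are due to Mifflin [12] and Kiwiel [9]. Hare and Sagastizábal [4] introduced the redistributed method for lower-$C^2$ functions. It takes cutting planes of $f$ plus a quadratic term with an adjustable weight $\eta_k$. Hare, Sagastizábal and Solodov [5] extended the method to inexact data. Related algorithms have been analyzed for lower-$C^1$ and upper-$C^1$ functions [3], for regular functions [6] and for weakly convex functions [11].

Hoseini Monjezi and Nobakhtian [7, Theorems 1–3] state the following result for an arbitrary locally Lipschitz $f$. Here $\mu_k$ is the proximal parameter and the stopping tolerance is zero. Two standing assumptions are made there: $\{\eta_k\}$ is bounded, and the trial points stay in a ball of fixed radius about the serious iterate.

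- **(a)** If the algorithm stops, its last serious iterate is stationary.
- **(b)** If it ends in an infinite sequence of null steps and $\mu_k\le\mu_{k+1}\le\bar\mu$, its last serious iterate is stationary.
- **(c)** If it makes infinitely many serious steps, $\mu_k\le\bar\mu$, and the initial level set is bounded, then all accumulation points of the serious iterates are stationary.

The analyses in [5,7] follow a common pattern. They form an aggregate subgradient and an aggregate error from the dual multipliers. They then show that both tend to zero, by telescoping for serious steps and by a separate monotonicity estimate on the subproblem values for null steps. Finally they pass to the limit, through convex combinations of subgradients in [5] and through an upper envelope model in [7] (see also [6,13]).

The proof given here uses none of these steps. A single inequality, valid for serious and null steps alike, shows that the trial steps tend to zero. The points that generate the active cutting planes then approach the current serious iterate, and stationarity follows from the optimality condition of the subproblem. This proves (a)–(c) under the assumptions of [7] (Theorems 1 and 2). We then show that the ball assumption is superfluous in (c) (Theorem 3). In (a) and (b) it holds automatically.

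Two ingredients are borrowed. Comparing two nearby trial points through the cut made at the earlier one is the classical argument for the cutting plane method of Cheney and Goldstein [1] and Kelley [8]. Using a quadratic lower bound on the linearization errors to localize the relevant bundle points goes back to [9,12]. It is used in averaged form in [5], which together with [7] is the closest earlier work. What we add is the joint treatment of both kinds of step in Lemma 1, the resulting localization of each active point individually, and Theorem 3.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $f^\circ(x;u)$ for the Clarke directional derivative. The Clarke subdifferential is
$$\partial f(x)=\{\xi:\langle\xi,u\rangle\le f^\circ(x;u)\text{ for all }u\}.$$
A point $x$ is *stationary* if $0\in\partial f(x)$, that is, if $f^\circ(x;u)\ge0$ for all $u$. We use only two facts from nonsmooth analysis [2, Propositions 2.1.1 and 2.1.2]: $f^\circ(\cdot\,;u)$ is upper semicontinuous, and $\partial f$ is bounded on bounded sets.

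Section 2 contains the algorithm and the proofs. Section 3 shows by an example that the bound on $\eta_k$ cannot simply be omitted.

## 2 The proximal bundle algorithm and its convergence

Fix $m\in(0,1)$ and $\omega>0$. At iteration $k$ the bundle consists of points $y_1,\dots,y_k$ and subgradients $\xi_j\in\partial f(y_j)$. One of these points is the current serious iterate, which we denote by $x_k$ and call the *center*. The tangent of $f+\frac{\eta_k}{2}\|\cdot-x_k\|^2$ at $y_j$ is the *cut*

$$h_j^k(y):=f(y_j)+\langle\xi_j,y-y_j\rangle+\frac{\eta_k}{2}\Big(\|y-x_k\|^2-\|y-y_j\|^2\Big). \tag{2}$$

It is an affine function with gradient $g_j^k:=\xi_j+\eta_k(y_j-x_k)$. The model is $M_k:=\max_{j\le k}h_j^k$, and $\eta_k$ may be any number such that

$$\eta_k\ge2\omega,\qquad h_j^k(x_k)\le f(x_k)-\frac\omega2\|y_j-x_k\|^2\quad\text{for all }j\le k. \tag{3}$$

Since the center is a bundle point, $M_k(x_k)=f(x_k)$. Given $\mu_k>0$, the next trial point is

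$$y_{k+1}:=\operatorname*{argmin}_{y\in\mathbb R^n}\Big\{M_k(y)+\frac{\mu_k}{2}\|y-x_k\|^2\Big\}. \tag{4}$$

Put $d_k:=y_{k+1}-x_k$ and $v_k:=M_k(y_{k+1})-f(x_k)$. Comparing $y_{k+1}$ with $x_k$ in (4) gives

$$v_k\le-\frac{\mu_k}{2}\|d_k\|^2\le0. \tag{5}$$

**Algorithm 1**

1. Take $x_1=y_1\in\mathbb R^n$ and $\xi_1\in\partial f(y_1)$, and let $k=1$.
2. Pick $\eta_k$ satisfying (3) and $\mu_k>0$, and solve (4). Stop if $v_k=0$.
3. If $f(y_{k+1})\le f(x_k)+mv_k$, let $x_{k+1}=y_{k+1}$ (*serious step*). Otherwise let $x_{k+1}=x_k$ (*null step*).
4. Add $y_{k+1}$ and some $\xi_{k+1}\in\partial f(y_{k+1})$ to the bundle, increase $k$ by one, and return to Step 2.

This is Algorithm 1 of [7] with zero tolerance. In the notation of that paper, $x_k=x^l$, $g_j^k=\xi_j^l$ and $h_j^k(x_k)=f(x^l)-c_j^l$, and our $d_k,v_k$ carry the index $k+1$. Condition (3) is a rearrangement of [7, (4)].

**Remark 1** As in [7, Remark 1], we assume throughout this section that $\eta_k\le\bar\eta$ for all $k$. For a finite run this is no restriction. The sequence $\{\eta_k\}$ need not be monotone or eventually constant.

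Let $J_k:=\{j\le k: h_j^k(y_{k+1})=M_k(y_{k+1})\}$ index the active cuts, and put $r_k:=\max_{j\in J_k}\|y_j-x_k\|$. An active cut satisfies $h_j^k(x_k)=f(x_k)+v_k-\langle g_j^k,d_k\rangle$. Hence (3) gives

$$\frac\omega2\|y_j-x_k\|^2\le\langle g_j^k,d_k\rangle-v_k\qquad(j\in J_k). \tag{6}$$

The first lemma shows that the steps vanish.

**Lemma 1** *Let $K$ be an infinite set of iterations such that $\{x_k\}_{k\in K}$ and $\{y_{k+1}\}_{k\in K}$ are bounded. Then $v_k\to0$ and $d_k\to0$ along $K$.*

*Proof* Let $i<k$ belong to $K$. We have
$$f(y_{i+1})\ge f(x_{i+1})+mv_i\ge f(x_k)+mv_i.$$
The first inequality is the failed descent test if step $i$ is null. If step $i$ is serious, it holds because $y_{i+1}=x_{i+1}$ and $v_i\le0$. The second holds because $f$ is nonincreasing along the centers.

Insert this bound into $f(x_k)+v_k\ge h_{i+1}^k(y_{k+1})$, and use (2) and $\eta_k\ge2\omega$. The result is

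$$v_k-mv_i\ \ge\ \omega\|d_k\|^2-C\|y_{k+1}-y_{i+1}\|, \tag{7}$$

where $C$ is an upper bound for $\|\xi_{i+1}\|+\frac{\bar\eta}{2}\|y_{k+1}-y_{i+1}\|$ over $i,k\in K$.

Fixing $i$ in (7) shows that $\{v_k\}_{k\in K}$ is bounded. Take any subsequence of $K$ along which $(v_k,d_k,y_{k+1})$ converges, say to $(\bar v,\bar d,\bar y)$. Apply (7) to consecutive members $i<k$ of this subsequence. In the limit,
$$(1-m)\bar v\ge\omega\|\bar d\|^2 .$$
Since $\bar v\le0$, this forces $\bar v=0$ and $\bar d=0$. □

The second lemma converts the optimality of $y_{k+1}$ into stationarity.

**Lemma 2** *Suppose that $x_k\to\bar x$, $\mu_kd_k\to0$ and $r_k\to0$ along some sequence of iterations, possibly a constant one. Then $\bar x$ is stationary.*

*Proof* Fix $u\in\mathbb R^n$. The directional derivative of the objective of (4) at its minimizer in the direction $u$ is nonnegative. Thus $\langle g_j^k+\mu_kd_k,u\rangle\ge0$ for some $j=j(k)\in J_k$, and therefore
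$$f^\circ(y_j;u)\ge\langle\xi_j,u\rangle\ge-\big(\bar\eta r_k+\mu_k\|d_k\|\big)\|u\|.$$
The right-hand side tends to zero and $y_{j(k)}\to\bar x$. Upper semicontinuity gives $f^\circ(\bar x;u)\ge0$. □

We begin with finite termination.

**Theorem 1** *Let $f$ be locally Lipschitz. If Algorithm 1 stops at iteration $k$, then $x_k$ is stationary.*

*Proof* From $v_k=0$ we get $d_k=0$ by (5), and then $r_k=0$ by (6). Apply Lemma 2 to the constant sequence $k,k,\dots$. □

The next theorem treats infinite runs, whatever the number of serious steps.

**Theorem 2** *Let $f$ be locally Lipschitz, and suppose that Algorithm 1 does not stop, with $\eta_k\le\bar\eta$ and $\mu_k\le\bar\mu$ for all $k$.*

*(i) If $\{y_k\}$ is bounded, then every accumulation point of $\{x_k\}$ is stationary.*

*(ii) The sequence $\{y_k\}$ is bounded whenever $\{x_k\}$ is bounded and $\inf_k\mu_k>0$. In particular, if there are finitely many serious steps and $\{\mu_k\}$ is nondecreasing, then the last serious iterate is stationary.*

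*Proof* (i) The centers are among the $y_j$, so the centers and the gradients $g_j^k$ are bounded. Lemma 1 gives $v_k\to0$ and $d_k\to0$, and then (6) gives $r_k\to0$. Lemma 2 now applies to every convergent subsequence of $\{x_k\}$.

(ii) Choose $j\le k$ with $y_j=x_k$. This cut and (5) give $\langle\xi_j,d_k\rangle\le v_k\le-\frac{\mu_k}{2}\|d_k\|^2$. Hence $\|d_k\|\le2\|\xi_j\|/\mu_k$ with $\xi_j\in\partial f(x_k)$, and this is bounded in $k$. In the special case, $\{x_k\}$ is eventually constant and $\mu_k\ge\mu_1>0$, so (i) applies. □

The convergence theorem of [7] is now proved. Theorem 1 is (a), and Theorem 2(ii) contains (b). In (c) the centers lie in a bounded level set, so the ball assumption makes $\{y_k\}$ bounded and Theorem 2(i) applies.

The last theorem goes further by dropping the ball assumption in (c). Since $\mu_k$ may approach zero, Theorem 2(ii) no longer bounds the null trial points. The idea is that a distant cut which is active at a serious step forces $\eta_k$ to increase, and this cannot happen many times in a row.

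**Theorem 3** *Let $f$ be locally Lipschitz with $\{x:f(x)\le f(x_1)\}$ bounded. Suppose that Algorithm 1 makes infinitely many serious steps, with $\eta_k\le\bar\eta$ and $\mu_k\le\bar\mu$ for all $k$. Then every accumulation point of $\{x_k\}$ is stationary.*

*Proof* Let $S$ be the set of serious iterations. For $k\in S$ let $k'$ be the next element of $S$, so that $x_{k'}=y_{k+1}$. Both $x_k$ and $x_{k'}$ lie in the level set. By Lemma 1, $v_k\to0$ and $x_{k'}-x_k=d_k\to0$ along $S$.

Call $k\in S$ *good* if $\eta_{k'}\le\eta_k+\omega/2$. Since $0<\eta_k\le\bar\eta$, any $\lceil2\bar\eta/\omega\rceil$ consecutive elements of $S$ include a good one. Every center equals $x_k$ for some $k\in S$, and $x_{k'}-x_k\to0$. Consequently each accumulation point $\bar x$ of the centers is the limit of $x_k$ along a sequence of good iterations.

Let $k$ be good and $j\in J_k$. Using (2), and then (3) at iteration $k'$, we find
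$$
\begin{aligned}
f(x_k)+v_k=h_j^k(y_{k+1})
&=h_j^{k'}(x_{k'})+\frac{\eta_k}{2}\|d_k\|^2+\frac{\eta_{k'}-\eta_k}{2}\|y_j-x_{k'}\|^2\\
&\le f(x_{k'})+\frac{\bar\eta}{2}\|d_k\|^2-\frac\omega4\|y_j-x_{k'}\|^2 .
\end{aligned}
$$
As $f(x_{k'})\le f(x_k)$, it follows that
$$\frac\omega4\|y_j-x_{k'}\|^2\le\frac{\bar\eta}{2}\|d_k\|^2-v_k\qquad(j\in J_k).$$
Hence $r_k\to0$ along the good iterations, and $\bar x$ is stationary by Lemma 2. □

**Remark 2** The monotonicity estimate in the proof of [7, Theorem 2] uses the same cuts at iterations $k$ and $k+1$, although the cuts change when $\eta_{k+1}\ne\eta_k$. Inequality (7) involves only the model of iteration $k$, so this difficulty does not arise. On the other hand, our proofs use the fact that no cut is discarded, as prescribed in Algorithm 1 of [7]. We make no claim about variants that truncate or aggregate the bundle, such as the implementation tested in [7, Sect. 3].

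## 3 An example

The bound on $\{\eta_k\}$ cannot be omitted from Theorems 2(i) and 3, even for a convex quadratic. Take
$$f(y)=\tfrac13y^2-y\ \text{ on }\mathbb R,\qquad x_1=0,\qquad m=\tfrac34,\qquad \mu_k=1,\qquad \eta_k=2\omega+\frac{2}{(1-x_k)^2}.$$
Condition (3) holds because $f$ is convex and $\eta_k\ge2\omega$. The first trial point is $y_2=1$, with $v_1=-1$. This is a null step, since $f(1)=-\frac23>-\frac34$.

Suppose that $k\ge2$ and $x_k\in[0,1)$. Then
$$h_2^k(1)=f(1)+\frac{\eta_k}{2}(1-x_k)^2>0\ge f(x_k)\ge h_2^k(x_k),$$
so the affine function $h_2^k$ exceeds $f(x_k)$ on $[1,\infty)$. The cut at the center has slope $f'(x_k)<0$, so it exceeds $f(x_k)$ on $(-\infty,x_k)$. Since $M_k(y_{k+1})\le f(x_k)$, we obtain $y_{k+1}\in[x_k,1)$.

By induction, all trial points lie in $[0,1]$ and the centers are nondecreasing. There is no stationary point in $[0,1]$, because $f'\le-\frac13$ there. By Theorem 1 the algorithm does not stop. If the centers had a limit below $1$, then $\{\eta_k\}$ would be bounded and Theorem 2 would make that limit stationary. So there are infinitely many serious steps, and $x_k$ tends to the nonstationary point $1$.

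This example uses the freedom in (3) to take $\eta_k$ large. It does not decide whether the bound can be omitted when $\eta_k$ is always the least value allowed by (3).
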